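\documentclass[11pt,letterpaper]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vfu}{\bm{f}^{\mathrm{u}}}
\newcommand{\xu}{x^{\mathrm{u}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nul}{\varnothing}

\title{\textbf{\Large Goemans's Unsplittable-Flow Conjecture:\\ Exactly Which Demand Sizes Admit Counterexamples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

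\begin{abstract}
Goemans conjectured that a fractional single-source flow can be made unsplittable at no extra cost while no arc load rises by more than the largest demand. Morell and Skutella conjectured that, if costs are ignored, no arc load needs to rise or fall by more than this amount. Both conjectures are now known to be false, although both hold when the demand sizes form a divisibility chain. In this paper, we prove that the divisibility condition is also necessary. For every finite set of sizes that is not a chain, we construct counterexamples to both conjectures that use exactly these sizes. This includes sets such as $\{2,3,6\}$, in which every size divides the largest, and sets in which the offending sizes are arbitrarily small relative to the largest. In the counterexamples to Goemans's conjecture, all but at most two terminals have the same demand. Every network we construct is an arborescence with one shortcut arc per terminal. We also settle the question for planar acyclic networks, where the answer is different: Goemans's conjecture holds for a set of sizes if and only if every size divides the largest one.
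\end{abstract}

\section{Introduction}

Freight is often dispatched in a few standard sizes, and each shipment must travel from the depot to its destination in one piece. A planner who starts from a fractional routing therefore has to replace it by one that uses a single path per shipment. The single-source unsplittable flow problem asks how much this replacement must disturb the arc loads and the total cost \citep{Kleinberg1996}.

Let $D$ denote the largest demand. \citet{DGG1999} proved that no arc load needs to rise by more than $D$. Goemans conjectured that this guarantee can be met without raising the cost. \citet{MS2022} conjectured that, in an acyclic network, it can be met without lowering any load by more than $D$. Both statements are true when the demand sizes form a \emph{divisibility chain}, that is, when each size divides every larger one \citep{Skutella2002,MS2022}.

In July 2026, \citet{Rybin2026} announced a seven-vertex counterexample to Goemans's conjecture with sizes $10$ and $15$. \citet{Ge2026} then asked which features of an instance make failure possible. They interpreted Rybin's network as an arborescence with shortcut arcs, and they determined the demands for which this particular network gives a counterexample. Their condition requires all three demands to lie within a factor of two of each other. It does not say which sizes are safe on \emph{every} network, which is what a planner choosing standard sizes would need to know.

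We answer this question completely. For a finite set $W$ of sizes, Goemans's conjecture holds for all instances with demand set $W$ if and only if $W$ is a divisibility chain. The same is true of the Morell--Skutella conjecture (Theorem~\ref{thm:main}). Thus, the condition of \citet{Skutella2002} cannot be extended by a single further set of sizes, and the two conjectures hold for precisely the same sets.

The difficult case is the one in which every size divides $D$. For $W=\{2,3,6000\}$, for example, each small size forms a chain with the large one, and the allowance $D$ is huge compared with both. Nevertheless, one terminal of demand $2$ and one of demand $3$, added to terminals of demand $6000$, are enough to defeat Goemans's conjecture. In our construction, the terminals of demand $D$ use up almost the entire allowance, so that small load changes decide which of their routes are available. Their fractional loads must be tuned to all four route choices of the two small terminals at once. An identity on the four-dimensional cube shows that this tuning is consistent with flow conservation whenever neither small size divides the other.

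This mechanism cannot be drawn in the plane. For planar acyclic networks, we prove that Goemans's conjecture holds whenever every size divides $D$, even with the lower load bounds added. A planar family that begins with Rybin's example shows that this weaker condition is again necessary (Theorem~\ref{thm:planar}). Table~\ref{tab:summary} summarizes the resulting classification.

\begin{table}[ht]
\centering
\small
\caption{The demand sets for which each conjecture holds. Entries without a theorem number, and the sufficiency of the chain condition, are earlier results reviewed in Section~\ref{sec:earlier}.}
\label{tab:summary}
\vspace{3pt}
\begin{tabular}{@{}lll@{}}
\toprule
Networks & Goemans & Morell--Skutella\\
\midrule
Series--parallel & all sets & all sets\\
Planar acyclic & every size divides $D$ (Theorem~\ref{thm:planar}) & all sets\\
All acyclic & divisibility chains (Theorem~\ref{thm:main}) & divisibility chains (Theorem~\ref{thm:main})\\
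\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} states the problem and reviews earlier work. Section~\ref{sec:interval} introduces the networks we use and treats a size that does not divide $D$. Section~\ref{sec:general} proves the general characterization, and Section~\ref{sec:planar} proves the planar one. Section~\ref{sec:conclusion} discusses what remains open. The longer proofs are in the appendices.

\section{Problem formulation and preliminaries}\label{sec:model}

An \emph{instance} consists of a finite digraph, a source $s$, terminals $t_i$ with positive real demands $d_i$, nonnegative unit arc costs $l_a$, and a reference flow $\vf$. The reference flow distributes each demand $d_i$ over directed $s$--$t_i$ paths. We write $x_a$ for its load on arc $a$ and $c(\vf)=\sum_a l_ax_a$ for its cost. An \emph{unsplittable flow} $\vfu$ sends each demand along one path. Its loads and cost are denoted by $\xu_a$ and $c(\vfu)$.

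\begin{definition}[Demand sets and chains]
The \emph{demand set} of an instance is the set $W$ of distinct values among its demands, and $D=\max W$. We call the elements of $W$ \emph{sizes}. A size $w'$ \emph{divides} a size $w$ if $w/w'$ is an integer. The set $W$ is a \emph{divisibility chain} if $w'$ divides $w$ for all $w'<w$ in $W$.
\end{definition}

\subsection{The two conjectures}

\begin{conjecture}[Goemans]\label{conj:G}
Every instance has an unsplittable flow $\vfu$ with $c(\vfu)\le c(\vf)$ and $\xu_a\le x_a+D$ for every arc $a$.
\end{conjecture}

\begin{conjecture}[Morell--Skutella]\label{conj:MS}
Every instance on an acyclic digraph has an unsplittable flow $\vfu$ with $|\xu_a-x_a|\le D$ for every arc $a$.
\end{conjecture}

We say that a conjecture \emph{holds for $W$} if it is true for all instances whose demand set is exactly $W$. The number of terminals of each size is unrestricted. Note that failure for a subset of $W$ does not by itself imply failure for $W$. A counterexample for $\{2,3\}$ has to defeat the allowance $3$, whereas a counterexample for $\{2,3,6\}$ has to defeat the allowance $6$.

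\subsection{Earlier results}\label{sec:earlier}

\subsubsection{Positive results}

One line of work restricts the demands. The following theorem is the statement whose converse we prove.

\begin{theorem}[\citealp{Skutella2002,MS2022}]\label{thm:chain}
If $W$ is a divisibility chain, then Conjectures~\ref{conj:G} and~\ref{conj:MS} hold for $W$.
\end{theorem}

A second line restricts the network. \citet{ASW2025} proved both conjectures for series--parallel digraphs. For planar acyclic digraphs, \citet{TVZ2024} proved Conjecture~\ref{conj:MS}, and they proved Conjecture~\ref{conj:G} with $2D$ in place of $D$.

A third line relaxes the guarantee. \citet{STVZ2026} showed that a general two-sided load bound implies a cost-preserving bound that is twice as large. \citet{KS2026} obtained cost preservation with two-sided error $O(D\log n)$ for $n$ terminals, and a cost factor $1+\eps$ with load increase $O(D\log(1/\eps))$.

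\subsubsection{Counterexamples}

Rybin's instance has demands $(15,10,15)$. \citet[Theorem~4.3]{Ge2026} showed that three demands $\rho D\le\rho'D\le D$, suitably assigned to the terminals of this network, give a counterexample exactly when $1/2<\rho<1$ and $\rho'>\rho^2/(3\rho-\rho^2-1)$. In particular, Conjecture~\ref{conj:G} fails for $\{w,D\}$ when $D/2<w<D$. They also reported many counterexamples with four or five terminals. \citet{Afrasyab2026} noted that Rybin's network is planar, and used auxiliary terminals to encode arbitrary conflicts among the route choices of primary terminals. Conjecture~\ref{conj:MS} is known to be false as well; see the account in \citet{KS2026}. To our knowledge, no converse of Theorem~\ref{thm:chain} was known for either conjecture.

\section{From Rybin's topology to interval instances}\label{sec:interval}

Following \citet{Ge2026}, we start from an arborescence, give each terminal one shortcut from an ancestor, and place all costs on the shortcuts. We only need arborescences whose nonterminal vertices form a path.

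\begin{definition}[Interval instance]
An \emph{interval instance} has a \emph{backbone} path $s=v_0\to v_1\to\dots\to v_m$, whose arc $(v_{e-1},v_e)$ is denoted by $e$. Each terminal $t_i$ is a sink outside the backbone with two entering arcs: a \emph{shortcut} from $v_{a_i}$ and a \emph{tree arc} from $v_{b_i}$, where $a_i<b_i$. We say that $t_i$ \emph{covers} the arcs $e$ with $a_i<e\le b_i$. The shortcut of $t_i$ has unit cost $l_i\ge0$, and all other arcs have zero cost.
\end{definition}

The digraph is acyclic, and each terminal has exactly two paths. The reference flow is described by the \emph{shares} $\alpha_i\in[0,1]$ of the demands that use the tree arcs. An unsplittable flow is described by a \emph{selection} $(y_i)$, where $y_i=1$ if $t_i$ uses its tree arc and $y_i=0$ otherwise. Put $\xi_i=d_i(y_i-\alpha_i)$. The change in load on a backbone arc and the change in cost are
\begin{equation}\label{eq:basic}
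\Delta_e:=\xu_e-x_e=\sum_{i:\ t_i\text{ covers }e}\xi_i
\qquad\text{and}\qquad
c(\vfu)-c(\vf)=-\sum_i l_i\xi_i .
\end{equation}

An interval instance can always be \emph{padded} with a further terminal of any demand at most $D$. We append one arc to the backbone and let the new terminal cover only this arc, with share $1/2$ and zero cost. Padding changes neither the cost difference nor $\Delta_e$ on the old arcs, and it preserves planarity. A counterexample therefore remains a counterexample after padding.

\subsection{Auxiliary terminals}

Our instances have \emph{primary} terminals, which we specify directly, and \emph{auxiliary} terminals of demand $D$. We write $\Delta_e=p_e+h_e$, where $p_e$ and $h_e$ are the contributions of the two groups to Equation~\eqref{eq:basic}.

The auxiliary terminals are generated from two pieces of data. Each backbone vertex $v_u$ receives a \emph{label} $\omega_u$ from some set, and each backbone arc $e$ receives a real number $\tau_e$, called its \emph{phase}. The \emph{boundary} of the phases is the formal linear combination of labels
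\begin{equation}\label{eq:boundary}
\partial\tau=\sum_{e=1}^m\tau_e\bigl([\omega_e]-[\omega_{e-1}]\bigr).
\end{equation}
If vertices with equal labels are merged and $\tau$ is read as a flow, the coefficient of $[\omega]$ is the net inflow at $\omega$.

\begin{lemma}\label{lem:aux}
Suppose that every coefficient of $\partial\tau$ is an integer multiple of $D$. Whenever $a<b$ are consecutive occurrences of the same label, add an auxiliary terminal with a shortcut from $v_a$ and a tree arc from $v_b$. The shares of these terminals can be chosen so that, for every selection, every backbone arc $e$, every $\sigma\in\{1,-1\}$, and every $\eps\ge0$,
\begin{equation}\label{eq:round}
\sigma(p_e-\tau_e)>\eps\quad\text{and}\quad\sigma\Delta_e\le D+\eps
\qquad\Longrightarrow\qquad
\sigma h_e\le-\sigma\tau_e .
\end{equation}
\end{lemma}

\begin{proof}
All congruences are modulo $D\Z$. Set $\tau_0=\tau_{m+1}=0$ and $\beta_u=\tau_{u+1}-\tau_u$ for $0\le u\le m$. By hypothesis, the sum of $\beta_u$ over all occurrences $u$ of any one label is congruent to zero. For consecutive occurrences $a<b$ of a label $\omega$, give the corresponding terminal the share $\alpha\in[0,1)$ with
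\[
D\alpha\equiv\sum_{u\le a:\ \omega_u=\omega}\beta_u .
\]
Fix an arc $e$ and a label $\omega$, and consider the sum of $\beta_u$ over the occurrences $u<e$ of $\omega$. At most one auxiliary terminal of this label covers $e$. If there is one, the sum is congruent to its value of $D\alpha$. Otherwise, the sum is empty or runs over all occurrences, so it is congruent to zero. Adding over the labels gives $-h_e\equiv\sum_{u<e}\beta_u=\tau_e$.

Hence, $\sigma(h_e+\tau_e)$ is an integer multiple of $D$. It equals $\sigma\Delta_e-\sigma(p_e-\tau_e)$, which is less than $D$ under the hypotheses of \eqref{eq:round}. It is therefore at most zero.
\end{proof}

The last step is the usual rounding of an inequality in an integer variable \citep{Chvatal1973}. Its effect is that an arbitrarily small excess of $p_e$ over $\tau_e$ takes almost the whole allowance away from the auxiliary terminals.

\subsection{A size that does not divide the largest}

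Two labels already handle every size that does not divide $D$.

\begin{proposition}\label{prop:two}
Let $D=kw+r$, where $k\ge1$ is an integer and $0<r<w$, and let $0\le\eps<r(w-r)/D$. There is a planar interval instance with one terminal of demand $w$ and $2k$ terminals of demand $D$ in which every unsplittable flow with $\xu_a\le x_a+D+\eps$ on all arcs satisfies $c(\vfu)>c(\vf)$.
\end{proposition}

\begin{proof}
Take $m=2k+1$ and label each backbone vertex by the parity of its index. Set $\tau_e=r$ for odd $e$ and $\tau_e=r-w$ for even $e$. Since $(k+1)r+k(w-r)=D$, the boundary is $D([\mathrm{odd}]-[\mathrm{even}])$. Lemma~\ref{lem:aux} supplies $2k$ auxiliary terminals, attached at $v_a$ and $v_{a+2}$ for $0\le a<2k$. Each covers one odd and one even arc, so
\[
H:=\sum_{i\text{ auxiliary}}\xi_i=\sum_{e\text{ odd}}h_e=\sum_{e\text{ even}}h_e .
\]
Add a primary terminal $t_0$ of demand $w$ that covers the whole backbone. The bound on $\eps$ allows us to choose its share so that
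\[
\frac{k(w-r)}{D}<\alpha_0<\frac{w-r-\eps}{w}.
\]
The network is planar: draw the auxiliary terminals alternately above and below the backbone, and draw $t_0$ above all of them.

Consider a selection with $\Delta_e\le D+\eps$ for every $e$. If $y_0=1$, then $p_e-\tau_e=w-r-\alpha_0w>\eps$ on the odd arcs, and \eqref{eq:round} gives $H\le-(k+1)r=k(w-r)-D$. If $y_0=0$, then $p_e-\tau_e$ takes the same value on the even arcs, and \eqref{eq:round} gives $H\le k(w-r)$. In both cases,
\[
H+\frac Dw\,\xi_0=H+D(y_0-\alpha_0)\le k(w-r)-D\alpha_0<0 .
\]
Set $l_0=D/w$, and set $l_i=1$ for the auxiliary terminals. Equation~\eqref{eq:basic} gives $c(\vfu)>c(\vf)$.
\end{proof}

For $D=15$, $w=10$, and $\alpha_0=2/5$, this is Rybin's instance with its costs halved. The proposition is silent about $\{2,3,6\}$, where both smaller sizes divide $D$. The next section makes two such sizes act together.

\section{When a demand set gives a counterexample}\label{sec:general}

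Fix real numbers $D\ge w_1>w_2>0$ such that $w_2$ does not divide $w_1$. Let $k\ge1$ be an integer nearest to $w_1/w_2$, and put
\begin{equation}\label{eq:g}
g=|w_1-kw_2|,\qquad\text{so that}\qquad 0<g\le\frac{w_2}{2}<\frac{w_1}{2}.
\end{equation}

\subsection{A block with two primary terminals}

Consider two primary terminals with demands $w_1$ and $w_2$ and shares $1/2$, covering disjoint parts of the backbone. We call these parts \emph{zone $1$} and \emph{zone $2$}, and we call the rest \emph{zone $0$}. The two terminals have four joint route choices, or \emph{states}, which we index by $J=\{1,2,3,4\}$. Table~\ref{tab:states} lists the value $\pi_z(j)$ that $p_e$ takes in zone $z$ and state $j$. States $1$ and $3$ are \emph{opposite}, meaning that both terminals change their routes, and so are states $2$ and $4$.

\begin{table}[ht]
\centering
\small
\caption{The four states and the load changes caused by the two primary terminals.}
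\label{tab:states}
\vspace{3pt}
\begin{tabular}{@{}ccccc@{}}
\toprule
State $j$ & $(y_1,y_2)$ & $\pi_0(j)$ & $\pi_1(j)$ & $\pi_2(j)$\\
\midrule
$1$ & $(1,0)$ & $0$ & $+w_1/2$ & $-w_2/2$\\
$2$ & $(1,1)$ & $0$ & $+w_1/2$ & $+w_2/2$\\
$3$ & $(0,1)$ & $0$ & $-w_1/2$ & $+w_2/2$\\
$4$ & $(0,0)$ & $0$ & $-w_1/2$ & $-w_2/2$\\
\bottomrule
\end{tabular}
\end{table}

We use the subsets of $J$ as labels and write, for example, $124$ for $\{1,2,4\}$. The backbone will trace a walk along the edges of the cube formed by these subsets. Each step $e$ adds or removes one element $j_e$, called its \emph{direction}. We set $\sigma_e=1$ if the element is added and $\sigma_e=-1$ if it is removed. A step in zone $z_e$ with phase $\tau_e$ has \emph{margin}
\[
\sigma_e\bigl(\pi_{z_e}(j_e)-\tau_e\bigr).
\]
In state $j$, implication \eqref{eq:round} applies to the steps of direction $j$ whose margin exceeds $\eps$. Each state thus has its own set of restricted arcs, and the label of a vertex records its position relative to all four sets.

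\begin{proposition}\label{prop:block}
There is a closed walk of $m_0=16(k+2)$ steps on the cube, starting at $\nul$, together with zones and phases, such that:
\begin{enumerate}
\item[(i)] the steps of zone $1$ are consecutive, and so are the steps of zone $2$;
\item[(ii)] every step has nonnegative margin;
\item[(iii)] $\partial\tau=g\,([J]-[\nul])$;
\item[(iv)] every edge used by the walk lies on an ascending path from $\nul$ to $J$ that consists of edges used by the walk.
\end{enumerate}
\end{proposition}

\begin{proof}
We begin with the closed walk of $16$ steps obtained by concatenating the following rows. Nonzero phases are written above the arrows.
\[
\begin{array}{ll}
\text{zone }0: & \nul\longrightarrow3\longrightarrow34,\\[2pt]
\text{zone }1: & 34\xrightarrow{\,-g\,}3\longrightarrow\nul\longrightarrow1\xrightarrow{\ g\ }12,\\[2pt]
\text{zone }0: & 12\longrightarrow1\longrightarrow\nul\longrightarrow4\longrightarrow14,\\[2pt]
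\text{zone }2: & 14\xrightarrow{\,-g\,}4\longrightarrow\nul\longrightarrow2\xrightarrow{\ g\ }23,\\[2pt]
\text{zone }0: & 23\longrightarrow2\longrightarrow\nul .
\end{array}
\]
The steps of zone $0$ have margin zero. By Table~\ref{tab:states}, each step of zone $z\in\{1,2\}$ has $\sigma_e\pi_z(j_e)=w_z/2$, so its margin is at least $w_z/2-g\ge0$. The boundary of this walk is $gB$, where
\[
B=[12]+[23]+[34]+[14]-[1]-[2]-[3]-[4].
\]

We correct the boundary using four squares of the cube, represented by the alternating sums
\begin{align*}
Q_1&=[2]+[4]-[\nul]-[24], & Q_2&=[1]+[124]-[12]-[14],\\
Q_3&=[3]+[234]-[23]-[34], & Q_4&=[24]+[J]-[124]-[234].
\end{align*}
Direct addition gives
\begin{equation}\label{eq:identity}
B+Q_1+Q_2+Q_3+Q_4=[J]-[\nul].
\end{equation}
The two directions of each square are opposite states: they are $2$ and $4$ for $Q_1,Q_2,Q_3$, and they are $1$ and $3$ for $Q_4$.

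Consider one of these squares, with lowest vertex $A$ and directions $j$ and $j'$. Walk once around it in zone $z\in\{1,2\}$, and give each step the phase $\pi_z(j_e)$, so that its margin is zero. Depending on the orientation, the four steps have boundary
\[
\pm\bigl(\pi_z(j)-\pi_z(j')\bigr)\bigl([A\cup\{j\}]+[A\cup\{j'\}]-[A]-[A\cup\{j,j'\}]\bigr).
\]
Because $j$ and $j'$ are opposite, $|\pi_z(j)-\pi_z(j')|=w_z$. We can therefore obtain either $w_zQ_q$ or $-w_zQ_q$ from square $q$.

The square $Q_1$ contains $\nul$, and $Q_4$ shares a vertex with each of the other three. For any orientations, the four squares can thus be joined into one closed walk of $16$ steps from $\nul$. In zone $z$, this gives a tour with boundary $w_z\sum_qQ_q$ and a tour with boundary $-w_z\sum_qQ_q$. Insert one tour at the visit to $\nul$ in zone $1$, and insert $k$ tours at the visit to $\nul$ in zone $2$. Since $g=\pm(w_1-kw_2)$, the signs can be chosen so that these tours have total boundary $g\sum_qQ_q$.

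The resulting walk has $16(k+2)$ steps and satisfies (i) and (ii). Equation~\eqref{eq:identity} gives (iii). Finally, every visited set other than $J$ is joined by a used edge to a larger set, and every visited set other than $\nul$ is joined by a used edge to a smaller set. This proves (iv).
\end{proof}

Here, the arithmetic of the sizes enters only through Equation~\eqref{eq:g}. The initial walk needs $g\le w_2/2$, while the squares need $g$ to be an integer combination of $w_1$ and $w_2$. A positive number with both properties exists exactly when $w_2$ does not divide $w_1$. The value of $D$ plays no role in the block.

\subsection{Conditions for a counterexample}

We use the block in two ways. The first joins many copies, so that their boundaries add up to $D([J]-[\nul])$.

\begin{theorem}\label{thm:twosided}
For every $\eps$ with $0\le\eps<g/(16(k+2))$, there is an interval instance with demand set $\{w_1,w_2,D\}$ in which every unsplittable flow satisfies $|\xu_a-x_a|>D+\eps$ on some arc $a$.
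\end{theorem}

\begin{proof}
See Appendix~\ref{app:twosided}.
\end{proof}

The excess over $D$ does not shrink as $D$ grows. For the sizes $\{2,3,D\}$ with any $D\ge3$, the choice $k=g=1$ shows that a two-sided allowance of at least $D+1/48$ is needed. In comparison, applying Theorem~\ref{thm:chain} to each size separately shows that $D+5$ suffices.

The second use needs only one copy. Goemans's conjecture has no lower load bounds, so the descending steps must be eliminated. We identify the labels $\nul$ and $J$, and we replace each step by a long ascending walk. The added steps contribute a term that is linear in the primary route choices, up to a small error, and this term is absorbed into the costs.

\begin{theorem}\label{thm:cost}
There is an interval instance with one terminal of demand $w_1$, one terminal of demand $w_2$, and all further terminals of demand $D$, in which every unsplittable flow with $\xu_a\le x_a+D$ on all arcs satisfies $c(\vfu)>c(\vf)$.
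\end{theorem}

\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

Together, the two constructions give the converse of Theorem~\ref{thm:chain}.

\begin{theorem}\label{thm:main}
For a finite nonempty set $W$ of positive real numbers, the following statements are equivalent:
\begin{enumerate}
\item[(a)] $W$ is a divisibility chain;
\item[(b)] Goemans's conjecture holds for $W$;
\item[(c)] the Morell--Skutella conjecture holds for $W$.
\end{enumerate}
The equivalence remains true if (b) and (c) are restricted to interval instances.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:chain}, (a) implies (b) and (c). If (a) fails, choose $w_1>w_2$ in $W$ such that $w_2$ does not divide $w_1$, and let $D=\max W$. Theorem~\ref{thm:cost} and Theorem~\ref{thm:twosided} with $\eps=0$ give interval instances with demand set $\{w_1,w_2,D\}$ that violate the respective conjectures. Padding them with the remaining sizes makes the demand set exactly $W$.
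\end{proof}

In particular, the arborescence-and-shortcut pipeline of \citet{Ge2026} misses no demand set. If a set of sizes admits a counterexample on any network, it admits one within that pipeline.

\section{When a demand set gives a planar counterexample}\label{sec:planar}

The networks of Proposition~\ref{prop:two} are planar, but they require a size that does not divide $D$. We now show that this is the only planar obstruction. The smaller sizes need not be related to each other in any further way.

\begin{theorem}\label{thm:divisors}
Consider an instance on a planar acyclic digraph in which every demand divides $D$. There is an unsplittable flow $\vfu$ such that $c(\vfu)\le c(\vf)$ and $|\xu_a-x_a|\le D$ for every arc $a$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:planar}.
\end{proof}

The proof starts from the noncrossing path decomposition of \citet{TVZ2024}. It scans the paths in their order around the source and moves a random point in $[0,D)$ by the rounding error of each path. A terminal of demand $d$ cuts this interval into $D/d$ pieces and rotates each piece. The point remains uniformly distributed, which preserves the cost in expectation, and it remains in $[0,D)$, which bounds the load changes. For a single terminal, the rule is systematic sampling \citep{Madow1949}.

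\begin{theorem}\label{thm:planar}
Goemans's conjecture holds for all planar acyclic instances with demand set $W$ if and only if every element of $W$ divides $\max W$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:divisors} gives sufficiency. If some $w\in W$ does not divide $D=\max W$, apply Proposition~\ref{prop:two} with $\eps=0$ and pad the instance with the remaining sizes.
\end{proof}

For example, the sizes $\{1,2,3,4,6,12\}$ satisfy Goemans's conjecture on every planar acyclic network, although by Theorem~\ref{thm:main} they violate it on some nonplanar network.

\section{Conclusion}\label{sec:conclusion}

We have determined the sets of demand sizes for which the largest demand is a sufficient allowance for unsplittable rounding. On general networks, both cost preservation and two-sided load control require a divisibility chain. On planar acyclic networks, cost preservation requires only that every size divide the largest. Rybin's example is the first member of a family that accounts for every planar failure, and one block with two primary terminals accounts for every failure on general networks.

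These results concern the exact allowance $D$. They do not decide whether some constant multiple of $D$ suffices for all instances. In addition, the excess that our constructions certify tends to zero as the sizes approach a chain. It remains open whether the true excess does so as well, even for two sizes whose ratio tends to one.

\appendix

\section{Proofs in Section~\ref{sec:general}}

\subsection{Proof of Theorem~\ref{thm:twosided}}\label{app:twosided}

Start from the walk of Proposition~\ref{prop:block}. Since $\eps<g/m_0$, we can choose a positive integer $n$ such that
\[
\eta:=\frac{g-D/n}{m_0}>\eps .
\]

\paragraph{Making the margins positive.}
For each of the $m_0$ steps, perform the following operation. By property (iv), choose an ascending path from $\nul$ to $J$ through the edge of this step. Represent that edge by the step itself, and represent each of the other three edges by any step that traverses it. On these four steps $e$, replace $\tau_e$ by $\tau_e-\sigma_e\eta$.

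The operation raises four margins by $\eta$ and leaves the others unchanged. For every step, $\sigma_e([\omega_e]-[\omega_{e-1}])$ is the upper endpoint of its edge minus the lower endpoint. The boundary therefore changes by $-\eta([J]-[\nul])$. After all $m_0$ operations, every margin is at least $\eta$, and
\begin{equation}\label{eq:smallboundary}
\partial\tau=(g-m_0\eta)\bigl([J]-[\nul]\bigr)=\frac Dn\bigl([J]-[\nul]\bigr).
\end{equation}

\paragraph{The instance.}
Concatenate $n$ copies of the modified closed walk to form the backbone. The labels $\nul$ and $J$ are shared by all copies. Every other label $A$ in copy $q$ is replaced by the private label $(q,A)$. By Equation~\eqref{eq:smallboundary}, the total boundary is $D([J]-[\nul])$. Add the auxiliary terminals given by Lemma~\ref{lem:aux}. For each copy and each $z\in\{1,2\}$, add a primary terminal with demand $w_z$ and share $1/2$ that covers exactly zone $z$ of this copy. Property (i) makes this possible.

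\paragraph{Every selection violates a bound.}
Suppose that a selection satisfies $|\Delta_e|\le D+\eps$ on every backbone arc, and let $j(q)$ be the state of the two primary terminals of copy $q$. Define a function $\psi$ on the labels by
\[
\psi(\nul)=0,\qquad\psi(J)=1,\qquad
\psi(q,A)=\begin{cases}1,&j(q)\in A,\\0,&j(q)\notin A.\end{cases}
\]
Let $E$ be the set of arcs whose direction equals the state of their copy. Then $\psi(\omega_e)-\psi(\omega_{e-1})$ equals $\sigma_e$ for $e\in E$ and is zero otherwise.

For $e\in E$, the quantity $\sigma_e(p_e-\tau_e)$ is the margin of $e$, which exceeds $\eps$. Implication \eqref{eq:round} gives $\sigma_eh_e\le-\sigma_e\tau_e$. Summing over $E$ and evaluating $\psi$ on the total boundary, we obtain
\[
\sum_{e\in E}\sigma_eh_e\le-\sum_e\tau_e\bigl(\psi(\omega_e)-\psi(\omega_{e-1})\bigr)=-D\bigl(\psi(J)-\psi(\nul)\bigr)=-D .
\]
On the other hand, each auxiliary terminal is attached at two vertices with the same label. Telescoping over the arcs that it covers gives
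\[
\sum_{e\in E}\sigma_eh_e=\sum_e\bigl(\psi(\omega_e)-\psi(\omega_{e-1})\bigr)h_e=\sum_{i\text{ auxiliary}}\xi_i\bigl(\psi(\omega_{b_i})-\psi(\omega_{a_i})\bigr)=0 .
\]
This contradiction proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

Start again from the unmodified walk of Proposition~\ref{prop:block}. We index its steps by $e$ and the arcs of the new backbone by $e'$. Evaluating the indicator of $j\in A$ on the boundary in property (iii) gives
\begin{equation}\label{eq:direction}
\sum_{e:\ j_e=j}\sigma_e\tau_e=g\qquad\text{for every }j\in J.
\end{equation}
The new labels lie in the group $\Omega=\Z^4/\Z(1,1,1,1)$. We map each subset of $J$ to the class of its indicator vector. The sets $\nul$ and $J$ have the same image, so the boundary of the walk becomes zero.

\paragraph{Choosing the number of turns.}
Put $\delta=g/m_0$. By simultaneous Dirichlet approximation, there are integers $M\ge2$, $N_1$, and $N_2$ such that $|Mw_z-N_zD|<\delta$ for $z=1,2$. If all three sizes are integers, we may simply take $M=D$ and $N_z=w_z$. Define
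\[
\theta_0(j)=-\frac\delta2
\qquad\text{and}\qquad
\theta_z(j)=\operatorname{sign}\bigl(\pi_z(j)\bigr)\,\frac{N_zD}{2}-\frac\delta2\quad(z=1,2).
\]
For each zone $z$, the four numbers $\theta_z(j)$ are congruent modulo $D\Z$, and
\begin{equation}\label{eq:theta}
M\pi_z(j)-\delta<\theta_z(j)<M\pi_z(j)\qquad\text{for every }j\in J.
\end{equation}

\paragraph{Replacing the steps.}
Consider a step $e$ in zone $z$, and let $A$ be the lower endpoint of its edge. Starting at $A$, add the unit vector of direction $j_e$ and then the other three unit vectors in any order. This traces a directed cycle $C_e$ of length four in $\Omega$, whose first arc is the edge of $e$ in ascending orientation.

Replace $e$ by the walk of $4M+\sigma_e$ forward steps around $C_e$ that begins at $\omega_{e-1}$. This walk ends at $\omega_e$. It traverses the arc of direction $j_e$ exactly $M+\sigma_e\ge1$ times and each of the other three arcs exactly $M$ times. All new steps inherit the zone $z$. Assign to the arc of $C_e$ with direction $j$ the total phase
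\begin{equation}\label{eq:total}
\begin{cases}
\theta_z(j)+\sigma_e\tau_e,&j=j_e,\\
\theta_z(j),&j\ne j_e,
\end{cases}
\end{equation}
and divide this total equally among its traversals.

Making this replacement for every $e$ produces the new backbone, with phases $\tau'_{e'}$. Property (ii) states that $\sigma_e\tau_e\le\sigma_e\pi_z(j_e)$. Together with Equation~\eqref{eq:theta}, it shows that each total in \eqref{eq:total} is less than $\pi_z(j)$ times the number of traversals. Hence,
\begin{equation}\label{eq:strict}
\tau'_{e'}<\pi_z(j)\qquad\text{for every new arc $e'$ of zone $z$ and direction $j$.}
\end{equation}

We next check the boundary. On each cycle $C_e$, the four terms $\theta_z(j)$ are congruent modulo $D\Z$, so they contribute an integer multiple of $D$ at every label. The additional term $\sigma_e\tau_e$ contributes $\tau_e([\omega_e]-[\omega_{e-1}])$. These additional contributions sum to the boundary of the original walk, which is zero over $\Omega$. Lemma~\ref{lem:aux} therefore applies to $\tau'$, and we add its auxiliary terminals. We also add primary terminals $t_1$ and $t_2$, with demands $w_1$ and $w_2$ and shares $1/2$, covering zones $1$ and $2$.

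\paragraph{The costs.}
Each new arc adds a unit vector to the label, and each auxiliary terminal $t_i$ is attached at two vertices with the same label in $\Omega$. It therefore covers equally many arcs of each direction. Let its shortcut cost $l_i$ be this common number. Then
\begin{equation}\label{eq:H}
H:=\sum_{i\text{ auxiliary}}l_i\xi_i=\sum_{e'\text{ of direction }j}h_{e'}\qquad\text{for every }j\in J.
\end{equation}
For $z=1,2$, set $l_z=Mm_z$, where $m_z$ is the number of steps in zone $z$ of the original walk.

\paragraph{The cost gap.}
Consider a selection with $\Delta_{e'}\le D$ on every backbone arc, and let $j$ be the state of the primary terminals. Thus, $\xi_z=\pi_z(j)$ for $z=1,2$. By Equation~\eqref{eq:strict}, implication \eqref{eq:round} applies with $\sigma=1$ and $\eps=0$ to every arc of direction $j$. Equations~\eqref{eq:H}, \eqref{eq:total}, \eqref{eq:direction}, and \eqref{eq:theta} now give
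\begin{align*}
H&\le-\sum_{e'\text{ of direction }j}\tau'_{e'}
=-\sum_{e=1}^{m_0}\theta_{z_e}(j)-g\\
&<-M\sum_{e=1}^{m_0}\pi_{z_e}(j)+m_0\delta-g
=-l_1\xi_1-l_2\xi_2 .
\end{align*}
Therefore, $\sum_il_i\xi_i<0$, and Equation~\eqref{eq:basic} yields $c(\vfu)>c(\vf)$. \qed

\section{Proofs in Section~\ref{sec:planar}}

\subsection{Proof of Theorem~\ref{thm:divisors}}\label{app:planar}

Since every demand divides $D$, we can scale the instance so that all demands are integers. It suffices to treat rational reference flows. Indeed, these are dense among all reference flows, there are finitely many unsplittable flows, and the required inequalities are preserved under limits. We may also assume that no terminal has an outgoing arc, by moving each demand to a new pendant vertex along a zero-cost arc.

We use the following decomposition. A \emph{circular interval} of $\{1,\dots,L\}$ is a set of consecutive integers, possibly empty, or the complement of such a set.

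\begin{lemma}[{\citealp[Theorem~2.1 and Lemmas~2.3 and~2.14]{TVZ2024}}]\label{lem:tvz}
Consider a planar acyclic instance with rational data in which no terminal has an outgoing arc. There are source--terminal paths $P_1,\dots,P_L$ and weights $\phi_q\ge0$ such that $x_a=\sum_{q:\,a\in P_q}\phi_q$ for every arc $a$, and the sets $S_i=\{q:P_q\text{ ends at }t_i\}$ have the following properties.
\begin{enumerate}
\item[(a)] For $i\ne i'$, there are no indices $q_1<q_2<q_3<q_4$ with $q_1,q_3\in S_i$ and $q_2,q_4\in S_{i'}$.
\item[(b)] For every arc $a$, the set $\{q:a\in P_q\}$ can be turned into a circular interval by repeatedly adding a set $S_i$ disjoint from it or removing a set $S_i$ contained in it.
\end{enumerate}
\end{lemma}

Because $t_i$ is a sink, $\sum_{q\in S_i}\phi_q=d_i$.

\paragraph{The random selection.}
Choose $U_0$ uniformly from $[0,D)$. For $q=1,\dots,L$, let $i$ be the index with $q\in S_i$, and define
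\[
Y_q=\begin{cases}1,&(U_{q-1}\bmod d_i)<\phi_q,\\0,&\text{otherwise},\end{cases}
\qquad
\zeta_q=d_iY_q-\phi_q,
\qquad
U_q=U_{q-1}+\zeta_q .
\]
Since $d_i$ divides $D$, the interval $[0,D)$ is partitioned into the \emph{pieces} $[ud_i,(u+1)d_i)$ with integer $u$. The map $U_{q-1}\mapsto U_q$ rotates each piece by $-\phi_q$. It preserves Lebesgue measure, so every $U_q$ is uniform on $[0,D)$. Consequently,
\begin{equation}\label{eq:unbiased}
\Pr[Y_q=1]=\frac{\phi_q}{d_i}\qquad\text{for }q\in S_i .
\end{equation}

\paragraph{Each terminal receives exactly one path.}
We claim that, for every value of $U_0$ and every $i$,
\begin{equation}\label{eq:onepath}
\sum_{q\in S_i}\zeta_q=d_i\Bigl(\sum_{q\in S_i}Y_q-1\Bigr)=0 .
\end{equation}
We argue by induction on $\max S_i-\min S_i$. Let $q<q'$ be consecutive elements of $S_i$. By property (a), any set $S_{i'}$ that has an element strictly between $q$ and $q'$ lies entirely between them. The induction hypothesis applies to each such set, so $U_{q'-1}=U_q$.

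The rotations indexed by $S_i$ are therefore applied in succession, each starting where the previous one ended. The point stays in one piece of length $d_i$ under all of them. Its total displacement $\sum_{q\in S_i}\zeta_q$ is thus less than $d_i$ in absolute value. It is also an integer multiple of $d_i$, which proves \eqref{eq:onepath}.

Hence, the paths $P_q$ with $Y_q=1$ form an unsplittable flow $\vfu$.

\paragraph{Loads and cost.}
For every arc $a$, we have $\xu_a-x_a=\sum_{q:\,a\in P_q}\zeta_q$. By property (b) and Equation~\eqref{eq:onepath}, this equals the sum of $\zeta_q$ over a circular interval. The sum over a set of consecutive indices is a difference of two of the numbers $U_0,\dots,U_L$. The sum over its complement is the negative of this difference, because $\sum_{q=1}^L\zeta_q=0$. Since all $U_q$ lie in $[0,D)$, every outcome satisfies $|\xu_a-x_a|<D$.

Finally, Equation~\eqref{eq:unbiased} gives $\mathbb{E}[\xu_a]=x_a$ for every arc, and hence $\mathbb{E}[c(\vfu)]=c(\vf)$. At least one outcome has cost at most $c(\vf)$. \qed

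\end{document}
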